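# Perfect Simulation of Stationary Equilibria with Endogenous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura and Stachurski (2010) sample exactly from the stationary distribution of a regenerative economic model at given prices. This paper samples exactly at the unknown prices that clear markets. We retain their regeneration conditions and assume that equilibrium is unique in a given box. Prices act through excess demands and likelihood ratios with known Hölder bounds of order $s$, the ratios being bounded away from zero. No contraction, monotonicity or weak interaction is required. If $s>1$ and the equilibrium is regular, the running time has finite moments of all orders below $s/2$. If aggregate excess demand grows at least like the $k$-th power of the distance from equilibrium, the number of simulated shocks has finite moments of all orders below $\min\{s,1\}/(2k)$. One algorithm attains both bounds without knowing which case it faces. When the shock distribution is accessible only by sampling, the first exponent is optimal, as is the second for odd $k\ge3$.

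*Journal of Economic Literature Classification:* C15, C62, C63

*Keywords:* Stationary equilibrium, perfect sampling, Bernoulli factory

## 1. Introduction

In a stationary equilibrium, prices determine the law of motion of each agent, and the stationary distribution of that law of motion must clear markets. The usual computation searches for approximate clearing prices and then simulates. Its output is biased even if the simulation step is exact, because that step is carried out at the wrong prices.

Exact simulation at given prices is well developed. Building on Propp and Wilson (1996), Nishimura and Stachurski (2010) proved that a perfect sample is available in finite time if the model forgets its state on some set, and a run of suitable shocks drives every state into that set. Their numerical application holds the wage and interest rate fixed. Kamihigashi and Stachurski (2015) treat industry dynamics with a specified exit threshold. Outside economics, Kendall (2004) and Connor and Kendall (2007) go beyond uniform ergodicity. Asmussen, Glynn and Thorisson (1992), Flegal and Herbei (2012) and Lee, Doucet and Łatuszyński (2014) build samplers from regeneration and coins of unknown bias. All of these methods start from a kernel that can be simulated. The equilibrium kernel is not given in this way, since it depends on its own stationary distribution.

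Work on the fixed point problem has mostly had other aims. Dong, Light and Tong (2026) study its numerical solution. Blanchet, Glynn and Pei (2019) give unbiased estimators for solutions of stochastic convex programs, but these are in general unbounded, and an unbounded estimator cannot in general be turned into a coin (Jacob and Thiery, 2015). Exact samplers are known for certain explicit distributional fixed point equations (Devroye and Neininger, 2002).

In this paper we extend the theorem of Nishimura and Stachurski to endogenous prices. We assume that the equilibrium is unique, that likelihood ratios are bounded away from zero, and that the primitives have known Hölder bounds of order $s$ in the price. The algorithm is told nothing about the location, stability or conditioning of the equilibrium, and it remains exact when the equilibrium is degenerate. We obtain moment bounds for both regular and degenerate equilibria, with matching lower bounds in the cases stated in the abstract. In particular, when shocks can only be sampled, a finite expected running time at all regular equilibria can be guaranteed if and only if $s>2$.

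The exponent $s/2$ is familiar from Bernoulli factories, which turn a $p$-coin into an $f(p)$-coin for a known function $f$ (Keane and O'Brien, 1994; Nacu and Peres, 2005). Holtz, Nazarov and Peres (2011) showed that it governs the number of tosses when $f\in C^s$ and $s$ is not an integer; see Taylor (2026) for dice. Our unknown is an entire excess demand function, and at regular equilibria we count arithmetic as well as samples. The main new tool is a surely bounded unbiased estimator for a weighted functional of the zero of that function.

Section 2 sets out the model. Section 3 presents the algorithm and the main theorem, and section 4 constructs the bounded estimator. Section 5 proves the lower bounds, section 6 treats a version of Aiyagari's (1994) economy, and section 7 concludes.

## 2. Formulation of the Problem

Let $\mathbb X$ be a Polish space, let $\nu$ be a distribution on a measurable space $\mathbb U$ of shocks, and let $F_u(x)=F(x,u)$ be a law of motion. All maps are jointly measurable. Our first assumption combines the two assumptions of Nishimura and Stachurski (2010).

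**Assumption 2.1.** There are a measurable set $C\subset\mathbb X$ and a map $H$ with $F(x,u)=H(u)$ for $x\in C$. There are also an integer $m$ and a set $E$ with $\nu(E)>0$ such that $F_{u_m}\circ\cdots\circ F_{u_1}(x)\in C$ for all $x$ whenever $u_1,\dots,u_m\in E$.

Prices $\theta$ lie in a compact box $\Theta\subset\mathbb R^d$ with nonempty interior. At prices $\theta$ the kernel is

$$Q_\theta(x,B)=\int \mathbb 1_B(F(x,u))\,q_\theta(x,u)\,\nu(du),$$

where $q_\theta(x,\cdot)$ is a probability density with respect to $\nu$. It need only be available in the form $q_\theta(x,u)=\mathbf E\,\hat q_\theta(x,u,V)$, where $V$ is an auxiliary random element with a fixed law. An agent in state $x$ has excess demand $g(\theta,x)\in\mathbb R^d$.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced matrix norm. For $s>0$, put $r=\lceil s\rceil-1$ and $s_0=\min\{s,1\}$. For a function $h$ on $\Theta$, let $\|h\|_s$ be the largest of the supremum norms of its derivatives of order at most $r$ and the Hölder constants, with exponent $s-r$, of those of order $r$.

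**Assumption 2.2.** There are constants $s>0$, $\lambda\in(0,1/2]$ and $M\ge1$ such that, for all $\theta,x,u,v$,

$$q_\theta(x,u)\ge2\lambda,\qquad \|\hat q_{\,\cdot}(x,u,v)\|_s\le M,\qquad \|g(\cdot,x)\|_s\le M.$$

No continuity in the state is required.

A transition of $Q_\theta$ can be described by a random *instruction*. With probability $\lambda$ the instruction is *free*: it carries a shock $U\sim\nu$ and moves $x$ to $F(x,U)$. Otherwise it is *priced*, and the shock is drawn from the density $(q_\theta(x,\cdot)-\lambda)/(1-\lambda)$ when the instruction is executed.

A *block* consists of $\ell=m+1$ independent instructions. It is *good* if all of them are free and the first $m$ shocks lie in $E$. This event has probability $\epsilon=\lambda^\ell\nu(E)^m$. Let $\pi$ be the law of $H(U)$, and let $\bar Q_\theta$ be the kernel of a block conditioned not to be good.

**Proposition 2.1.** *Under assumptions 2.1 and 2.2, each $Q_\theta$ has a unique stationary distribution,*

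$$\psi_\theta=\sum_{j\ge0}\epsilon(1-\epsilon)^j\,\pi\bar Q_\theta^{\,j},\tag{1}$$

*and $Q_\theta^t(x,\cdot)\to\psi_\theta$ in total variation, uniformly in $x$.*

PROOF. A good block sends every state to $H$ of its last shock. Hence $Q_\theta^\ell=\epsilon\pi+(1-\epsilon)\bar Q_\theta$. This kernel contracts total variation distance by the factor $1-\epsilon$, and (1) is its fixed point. The distribution $\psi_\theta Q_\theta$ is also a fixed point, so it equals $\psi_\theta$. ∎

Aggregate excess demand is $\Phi(\theta)=\int g(\theta,x)\,\psi_\theta(dx)$.

**Assumption 2.3.** The function $\Phi$ has exactly one zero $\theta^*$ in $\Theta$.

When there are several equilibria, $\Theta$ can be any box that isolates one of them. For $s>1$, we call $\theta^*$ *regular* if it is interior and $D\Phi(\theta^*)$ is invertible. We say that $\theta^*$ has *order at most $k$*, where $k\ge1$, if for some $c>0$

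$$|\Phi(\theta)|\ge c\,|\theta-\theta^*|^k\qquad(\theta\in\Theta).\tag{2}$$

By compactness, a regular equilibrium has order at most one.

**Example 2.1.** Take $\hat q\equiv1$, $\Theta=[-1,1]$ and $g(\theta,x)=\theta$. Assumptions 2.2 and 2.3 hold trivially, so every model of Nishimura and Stachurski is included.

**Example 2.2.** In a replacement model in the style of Rust (1987), let $x$ be mileage after the replacement decision. Put $F(x,(y,i))=(x+y)(1-i)$, where under $\nu$ the increment $y$ is exponential and $i$ is an independent fair bit. If the decision has conditional probability $p_\theta(i\mid x+y)$, then $q_\theta=2p_\theta$. Assumption 2.1 holds with $C=\{0\}$, $m=1$ and $E=\{i=1\}$. Assumption 2.2 holds if the choice probabilities are bounded away from zero, and they and $g$ have uniformly bounded $\|\cdot\|_s$ norms.

An algorithm is given $\Theta,m,\nu(E),s,\lambda$ and $M$. It may draw shocks and copies of $V$, generate uniform random numbers, evaluate $F,H,\mathbb 1_E,\hat q$ and $g$, and perform real arithmetic, comparisons and evaluations of elementary functions. Its *cost* $T$ is the total number of these operations. Its number of *draws* $N\le T$ counts only the shocks and copies of $V$.

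## 3. Perfect Sampling

**Theorem 3.1.** *There is an algorithm with the following properties under assumptions 2.1–2.3.*

*(a) It terminates almost surely, and its output has distribution $\psi_{\theta^*}$.*

*(b) If $\theta^*$ has order at most $k$, then $\mathbf EN^\gamma<\infty$ for $0<\gamma<s_0/(2k)$.*

*(c) If $s>1$ and $\theta^*$ is regular, then $\mathbf ET^\gamma<\infty$ for $0<\gamma<s/2$.*

*The algorithm is not told whether the hypotheses of (b) and (c) hold, nor the constants in (2).*

The outer loop is algorithm 1. It is the reversed process of Nishimura and Stachurski, arranged as in the multigamma coupler of Murdoch and Green (1998). Lee, Doucet and Łatuszyński (2014) also implement the residual steps of that coupler with a Bernoulli factory.

```
draw blocks B_1, B_2, ... until some B_τ is good ;
set x ← H(last shock of B_τ) ;
for each instruction of B_{τ-1}, then B_{τ-2}, ..., then B_1 do
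    if it is free then let u be its shock ;
    else draw u ~ ν repeatedly, until one is accepted,
         with acceptance probability (q_θ(x,u) − λ)/(2M) ;
    set x ← F(x,u) ;
end
return x
```
**Algorithm 1:** Sampling from $\psi_\theta$

By (1), the output has law $\psi_\theta$. A proposal is accepted with overall probability $(1-\lambda)/(2M)$, whatever the state, so the total number of proposals has moments of all orders.

The difficulty is to make the acceptance decisions at $\theta=\theta^*$. Fix $(x,u)$ and define

$$W(\theta)=\frac{\hat q_\theta(x,u,V)-\lambda}{M}-1,\qquad \mu=\mathbf EW(\theta^*),\qquad \eta=\lambda/M.$$

Then $\|W\|_s\le3$ and $-1+\eta\le\mathbf EW(\theta)\le0$. We need a random sign with mean $\mu$, and we accept when it is $+1$. All bounds below are uniform in $(x,u)$. Each call to a subroutine uses fresh randomness, and $K$ denotes a constant that may change from line to line.

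Costs are combined as follows. Suppose a procedure makes $J$ calls, the decision to make a call precedes that call, and the cost $T_i$ of call $i$ has conditional $\gamma$-th moment at most $K_i$ given the past. With $\gamma'=\max\{\gamma,1\}$, Minkowski's inequality or subadditivity gives

$$\Big[\mathbf E\Big(\sum_{i\le J}T_i\Big)^\gamma\Big]^{1/\gamma'}\le\sum_{i\ge1}\big[K_i\,\mathbf P\{J\ge i\}\big]^{1/\gamma'}.\tag{3}$$

If $K_i\le K$ for all $i$, the $\gamma$-th moment of the total is therefore at most $2^{\gamma'}K\,\mathbf EJ^{2\gamma'}$.

The first lemma uses Huber's (2016) linear factory. We include a proof because higher moments are needed.

**Lemma 3.1.** *Let $B\ge2$ and $\delta\in(0,1/2]$ be known. From independent copies of a variable $Y\in[-B,B]$ with mean $p\in[\delta,1-\delta]$, one can generate a $p$-coin. Each moment of the number of copies and other operations is bounded by a polynomial in $B/\delta$.*

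PROOF. We first turn a $p'$-coin into a $cp'$-coin, given $c\ge2$ and $0<cp'\le1-\varepsilon$. For $t\ge0$, put

$$c_t=c\,[1+\varepsilon(1-2^{-t})],\qquad k_t=\lceil4^{t+1}/\varepsilon\rceil,$$

so that $c_tp'\le1-\varepsilon^2$. Start from $(i,t)=(1,0)$ and repeat the following.

- If $i=0$, return heads.
- If $0<i<k_t$, toss the coin. On heads, replace $i$ by $i-1$. On tails, replace it by $i-1+j$, where $j\ge1$ has probability $(c_t-1)c_t^{-j}$.
- If $i\ge k_t$, increase $t$ by one with probability $(c_t/c_{t+1})^i$, and otherwise return tails.

The quantity $(c_tp')^i$, set to zero when tails is returned, is a bounded martingale.

During phase $t$, the increments of $i$ are IID with mean $(1-c_tp')/(c_t-1)\ge\varepsilon^2/(2c)$, and each of their moments is bounded by an absolute constant. By Markov's inequality, for any integer $a$ and $n\ge4ck_t/\varepsilon^2$, the phase lasts more than $n$ steps with probability at most $K_a(c^2/(\varepsilon^4n))^a$. Its length thus has moments polynomial in $c$, $1/\varepsilon$ and $4^t$. Since $c_{t+1}/c_t\ge1+\varepsilon2^{-t-2}$, phase $t+1$ is reached with probability at most $2^{-2^t}$. By (3), the total work has moments polynomial in $c/\varepsilon$. Optional stopping shows that heads has probability $cp'$.

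Now one copy of $Y$ gives a coin with probability $(B-p)/(2B)$. Multiply this probability by $2$, take the complement to obtain $p/B$, and multiply by $B$. The two margins are $\delta/B$ and $\delta$, and (3) completes the proof. ∎

In particular, algorithm 1 can be run at any known price, at a cost with moments of all orders. The next lemma estimates excess demand at all prices from a single set of draws.

**Lemma 3.2.** *One can generate a random function $G\colon\Theta\to\mathbb R^d$ with $\mathbf EG(\theta)=\Phi(\theta)$ and $\|G\|_s\le L$, where $L\ge3$ is a known constant. The cost of generating $G$, and of each later evaluation, is bounded by a random variable with moments of all orders. Evaluations require no further draws.*

PROOF. Fix $c\in\Theta$. Put $\kappa=\ell/\epsilon$ and

$$S_c=\Big(\sum_{j\ge0}\epsilon(1-\epsilon)^j\bar Q_c^{\,j}\Big)\Big(\frac1\ell\sum_{i=0}^{\ell-1}Q_c^i\Big).$$

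This is a Markov kernel that we can simulate. A signed measure $\varphi$ of total mass zero satisfies $\varphi Q_c^{\ell j}=(1-\epsilon)^j\varphi\bar Q_c^{\,j}$, so $\sum_{t\ge0}\varphi Q_c^t=\kappa\varphi S_c$. Taking $\varphi=\psi_\theta(I-Q_c)=\psi_\theta(Q_\theta-Q_c)$ gives the classical perturbation identity (cf. Schweitzer, 1968)

$$\psi_\theta=\psi_c+\kappa\,\psi_\theta(Q_\theta-Q_c)S_c.$$

On a box $\Theta_c\subset\Theta$ around $c$, of known radius independent of $c$, we have $\kappa|\hat q_\theta-\hat q_c|\le1/4$. There,

$$\psi_\theta=\sum_{j\ge0}\psi_c\,[\kappa(Q_\theta-Q_c)S_c]^j.$$

Draw $J\ge0$ with $\mathbf P\{J=j\}=2^{-j-1}$, and draw $X_0\sim\psi_c$. For $1\le i\le J$, draw $U_i\sim\nu$, a copy $V_i$ of $V$, and $X_i\sim S_c(F(X_{i-1},U_i),\cdot)$. Then

$$G_c(\theta)=2g(\theta,X_J)\prod_{i=1}^J2\kappa\,(\hat q_\theta-\hat q_c)(X_{i-1},U_i,V_i)$$

has mean $\Phi(\theta)$ on $\Theta_c$. Each factor of the product has absolute value at most $1/2$ there, and has bounded $\|\cdot\|_s$ norm. The product rule bounds the norm of $G_c$ on $\Theta_c$ by $K(1+J)^{r+1}2^{-J}$, which is bounded in $J$.

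Finally, set $G=\sum_c\zeta_cG_c$, where $(\zeta_c)$ is a finite, piecewise polynomial, $C^{r+1}$ partition of unity subordinate to the relative interiors of these boxes. ∎

**Lemma 3.3.** *For each $\Delta\in(0,1)$ one can generate, in almost surely finite time, a variable $P_\Delta$ with $\mathbf E(P_\Delta-\mu)^2\le\Delta^2$. Under (2), each moment of its cost is bounded by a polynomial in $1/\Delta$, and its expected number of draws is $O(\Delta^{-\beta})$ for every $\beta>2k/s_0$.*

PROOF. Both $\Phi$ and $\mathbf EW$ are Hölder with exponent $s_0$ and constant $dL$. In round $i=1,2,\dots$, cut $\Theta$ into $2^{O(i)}$ boxes, on each of which $\Phi$ varies by at most $2^{-i}$. Estimate $\Phi$ at all their centers from one batch of $O(4^i(i^2+\log(1/\Delta)))$ copies of $G$. Call the round *accurate* if all errors are at most $2^{-i}$. By Hoeffding's inequality, the batch size can be chosen so that this fails with probability at most $\Delta^22^{-i^2}/2$.

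Keep the boxes whose estimate has norm at most $2^{1-i}$. Stop if their union is nonempty and has diameter at most $(\Delta/(2dL))^{1/s_0}$. On stopping, return the average of $\lceil36/\Delta^2\rceil$ copies of $W$ at the center of a kept box.

In an accurate round, a box containing $\theta^*$ is kept, and $|\Phi|\le2^{2-i}$ on every kept box. By compactness and uniqueness, there is a deterministic $i_0$ such that the procedure stops in any accurate round $i\ge i_0$. It therefore passes such a round with probability at most $2^{-i^2}$. Under (2) we can take $2^{i_0}=O(\Delta^{-k/s_0})$, which gives the cost bounds.

The final average has conditional variance at most $\Delta^2/4$. Its conditional bias is at most $\Delta/2$ if all rounds were accurate, and at most one otherwise. The latter event has probability at most $\Delta^2/2$, so the mean squared error is at most $\Delta^2$. ∎

Lemma 3.3 will suffice for exactness. Speed at regular equilibria comes from the following result, proved in section 4.

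**Proposition 3.1.** *There is a number $Z\in[0,1/8]$, independent of $(x,u)$, for which one can generate variables $\hat Z,\hat Z'\in[-1,1]$ with means $Z$ and $Z\mu$. Their costs have finite moments of all orders below $s/2$, uniformly in $(x,u)$. If $s>1$ and $\theta^*$ is regular, then $Z>0$.*

For $s\le1$ we simply take $\hat Z=\hat Z'=0$. The value of $Z$ is not known to the algorithm.

Following the idea of Keane and O'Brien (1994), we now write $\mu$ as a series in which each term corrects the error of its predecessors. Put $t_0=1$ and

$$t_j=\eta2^{-j^2}\ \ (j\ge1),\qquad w_0=1-t_1,\qquad w_j=\tfrac34t_j-t_{j+1}\ \ (j\ge1).$$

Define $Y_j$ recursively as the projection onto $[-1,1]$ of

$$\frac1{w_j}\Big(P_{t_{j+1}/4}-\sum_{i<j}w_i\bar Y_{ij}\Big),\tag{4}$$

where $\bar Y_{ij}$ is the average of $4j(t_{i+1}/t_{j+1})^2$ independent copies of $Y_i$. The normalized remainders are

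$$\mu_j=\frac1{t_j}\Big(\mu-\sum_{i<j}w_i\,\mathbf EY_i\Big).$$

**Lemma 3.4.** *We have $|\mu_j|\le1/2$ for $j\ge1$. Let $a\ge1$ and $\beta\ge2$. If the cost of $P_\Delta$ has $L^a$ norm $O(\Delta^{-\beta})$, then that of $Y_j$ has $L^a$ norm at most $2^{\beta j^2+o(j^2)}$. The same holds for draws.*

PROOF. We show by induction that $\mathbf E(w_jY_j-t_j\mu_j)^2\le t_{j+1}^2/4$. This implies $|\mu_{j+1}|\le1/2$ and $\operatorname{Var}(w_jY_j)\le t_{j+1}^2/4$.

We have $|t_j\mu_j|\le w_j$, because $|\mu|\le1-\eta$ and $w_j\ge t_j/2$ for $j\ge1$. Projection therefore does not increase the error. The bracket in (4) estimates $t_j\mu_j$ with mean squared error at most $t_{j+1}^2/16+t_{j+1}^2/16$, which closes the induction.

If $c_j$ is the $L^a$ norm in question, Minkowski's inequality gives

$$t_{j+1}^2c_j\le Kt_{j+1}^{2-\beta}+Kj\sum_{i<j}t_{i+1}^2c_i.$$

Iterating, $c_j\le K(j+1)\,t_{j+1}^{-\beta}\prod_{i\le j}(1+Ki)=2^{\beta j^2+o(j^2)}$. ∎

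For $j\ge1$ and $0\le i\le j^3$, put

$$\eta_j=1-(3/4)^{1/j^3},\qquad \mu_{j,i}=\mu_j(1-\eta_j)^{-i}.$$

Then $|\mu_{j,i}|\le2/3$. For a sign $e$, define

$$p_{j,i}(e)=Z(1+e\mu_{j,i})+\eta_j(1-Z)\in[\eta_j/2,\,1/2].$$

This number is a known affine combination of $Z$ and $Z\mu_j$. The latter has the unbiased estimator $(\hat Z'-\hat Z\sum_{l<j}w_lY_l)/t_j$, with all variables independent. So $p_{j,i}(e)$ has an unbiased estimator bounded by $K/t_j$, and lemma 3.1 supplies the coin used in algorithm 2.

```
with probability w_0, draw Y_0 and return a sign with mean Y_0 ;
for stage j = 1, 2, ... do
    call the stage fast if the average of j^4 copies of Ẑ exceeds 1/√j ;
    for i = 0, ..., j^3 − 1 do
        draw a fair sign e ;
        if the stage is fast then return e with probability p_{j,i}(e) ;
        else return e with probability η_j ;
    end
    with probability 4w_j/(3t_j), draw Y_j and return a sign with mean Y_j ;
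end
```
**Algorithm 2:** An acceptance decision at the equilibrium price

PROOF OF THEOREM 3.1. Run algorithm 1, making its acceptance decisions by algorithm 2. By (3), it suffices to show that algorithm 2 terminates, has mean $\mu$, and satisfies the moment bounds uniformly in $(x,u)$.

*Exactness.* Each inner step continues with probability at most $1-\eta_j$. Hence stage $j$ is reached with probability at most $t_j$, and the algorithm terminates almost surely.

Attach the value $\mu$ to the start, $\mu_{j,i}$ to inner step $(j,i)$, and $\mu_{j,j^3}=4\mu_j/3$ to the last line of stage $j$. After termination, let the value be the returned sign. The two kinds of inner step preserve its conditional expectation, because

$$\mu_{j,i}=(1-\eta_j)\mu_{j,i+1}=Z\mu_{j,i}+(1-Z)(1-\eta_j)\mu_{j,i+1}.$$

The lines involving $Y_j$ also do so, because $t_j\mu_j=w_j\mathbf EY_j+t_{j+1}\mu_{j+1}$. The value is thus a bounded martingale, and the output has mean $\mu$. This proves (a).

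*Moments.* Assume (2), and let $\gamma<s/2$. Since $1/\eta_j=O(j^3)$, lemmas 3.1, 3.3 and 3.4, proposition 3.1 and (3) show that the cost of stage $j$ has $\gamma$-th moment $2^{O(j^2)}$.

Suppose $Z>0$. For large $j$, Hoeffding's inequality shows that stage $j$ fails to be fast with probability at most $e^{-j^3/2}$. Stage $j+1$ is then reached with probability at most $e^{-j^3/2}+(1-Z)^{j^3}$. By (3), the total cost has a finite $\gamma$-th moment. This proves (c), and also (b) when $Z>0$.

Suppose $Z=0$ and $\gamma<s_0/(2k)$. Choose $\beta>2k/s_0$ with $\gamma\beta<1$. Stage $j$ is fast with probability at most $e^{-j^3/2}$. Since $\gamma<1$, subadditivity, Jensen's inequality and lemma 3.4 with $a=1$ bound the $\gamma$-th moment of the number of draws by

$$K+\sum_{j\ge1}t_j\Big[2^{\gamma\beta j^2+o(j^2)}+Kj^4+e^{-j^3/2}\,2^{O(j^2)}\Big]<\infty.$$

This completes the proof of (b). ∎

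Independent runs give IID draws from $\psi_{\theta^*}$. Executing further instructions from the output gives an exactly stationary equilibrium time series.

## 4. A Bounded Estimator

This section proves proposition 3.1 for $s>1$. We combine randomized telescoping (McLeish, 2011; Rhee and Glynn, 2015; Blanchet, Glynn and Pei, 2019) with jackknife extrapolation (Schucany, Gray and Owen, 1971). These devices make the correction terms small with high probability. To make them small surely, we importance sample a subsample conditionally on the data.

Let $\mathcal H$ be the set of pairs $h=(G,W)$ of functions on $\Theta$, with values in $\mathbb R^d\times\mathbb R$ and $\|h\|_s\le L$. It is convex, and compact in the supremum norm. Section 3 provides a random element of $\mathcal H$ with mean $h^*=(\Phi,\mathbf EW)$.

A *trial* consists of an integer $J\ge1$, a point $c\in\Theta$ and a $d\times d$ matrix $A$ with entries in $[-J,J]$. Put $\rho=1/J$, and let $B$ be the cube of radius $\rho$ about $c$. The trial is *admissible* if the cube of radius $2\rho$ about $c$ lies in $\Theta$ and

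$$16d^2L\|A\|\rho^{\min\{s-1,1\}}\le1.$$

Fix an admissible trial. Let $D_G$ be the matrix whose columns are the forward difference quotients of $G$ at $c$ with step $\rho$. Admissibility gives $\|A(DG(\theta)-D_G)\|\le1/8$ for all $\theta\in B$ and $h\in\mathcal H$. Define

$$v(h)=\big(8d(I-AD_G),\ 4AG(c)/\rho\big)\in\mathbb R^{d^2+d},\qquad \chi(v)=\prod_i(1-v_i^2)_+^{r+2}.$$

The function $\chi$ is $C^{r+1}$ with compact support.

If $|v(h)|\le1$, then $\|I-A\,DG\|\le1/4$ on $B$. In that case $A$ is invertible, and $\theta\mapsto\theta-AG(\theta)$ is a contraction of $B$ into itself. So $G$ has a unique zero $\vartheta(h)$ in $B$, and

$$|\theta-\vartheta(h)|\le\tfrac43|AG(\theta)|\qquad(\theta\in B).\tag{5}$$

Set $f(h)=\chi(v(h))W(\vartheta(h))$ if $|v(h)|\le1$, and $f(h)=0$ otherwise. By (5), $f$ is continuous on $\mathcal H$. By assumption 2.3,

$$f(h^*)=\chi(v(h^*))\,\mu.\tag{6}$$

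Define $f_n$ in the same way, replacing $\vartheta(h)$ by the result of $\lceil s\log_2n\rceil$ contraction steps from $c$. Then $|f_n-f|\le Kn^{-s/2}$.

Every constant in this section, including the threshold $n_0$ below, is obtained from $\|A\|$ and $1/\rho$ by a fixed number of sums, products and fixed powers. All are therefore at most $(2J)^b$, for a known $b=b(d,s,L)$.

**Lemma 4.1.** *There are integers $R$ and $D$, depending only on $d$ and $s$, with the following property. Given $n\ge n_0$ and $\bar h\in\mathcal H$, one can construct an affine map $\Lambda\colon\mathcal H\to\mathbb R^D$ with $|\Lambda|\le K_0$, and a polynomial $P$ of degree at most $R$ with bounded coefficients, such that*

$$|f(h)-P(\Lambda h)|\le K\big(n^{-1/2}+|\Lambda h-\Lambda\bar h|\big)^s\qquad(h\in\mathcal H).\tag{7}$$

*The construction takes $O(\log n)$ operations and evaluations of $\bar h$. Computing $\Lambda h$ and $P(\Lambda h)$ takes $O(1)$ operations and evaluations of $h$.*

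PROOF. Write $\delta=n^{-1/2}$ and $e=\delta+|\Lambda h-\Lambda\bar h|$. If $|v(\bar h)|>1$, take $\Lambda=v$, padded with zeros, and $P=0$. All derivatives of $\chi$ vanish at $v(\bar h)$, so (7) follows from Taylor's theorem and boundedness of $\chi$.

Otherwise, use the contraction to find $\bar\theta\in B$ with $|\bar G(\bar\theta)|\le K\delta$. For $h\in\mathcal H$, let $h^\circ=(G^\circ,W^\circ)$ be the unique polynomial of total degree at most $r$ that interpolates $h$ at the points

$$\bar\theta+\delta\mathbf k,\qquad \mathbf k\in\mathbb Z_+^d,\quad k_1+\dots+k_d\le r.$$

These points lie in $\Theta$ for $n\ge n_0$. At each of them, $h$ differs from its Taylor polynomial about $\bar\theta$ by $O(\delta^s)$. Rescaling shows that the coefficients of order $i$ of the two polynomials, expanded about $\bar\theta$, differ by $O(\delta^{s-i})$. Hence the coefficients of $h^\circ$ are bounded, and

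$$|h^\circ(\theta)-h(\theta)|\le K(\delta+|\theta-\bar\theta|)^s.\tag{8}$$

Let $\Lambda h$ list $v(h)$ and these coefficients.

Put $\Gamma=D\bar G^\circ(\bar\theta)$. For $n\ge n_0$ we have $\|I-A\Gamma\|\le1/4+K\delta^{s-1}\le1/2$, so $\|\Gamma^{-1}\|\le2\|A\|$. Define

$$\theta_0=\bar\theta,\qquad\theta_{i+1}=\theta_i-\Gamma^{-1}G^\circ(\theta_i),\qquad P(\Lambda h)=\chi_r(v(h))\,W^\circ(\theta_r),$$

where $\chi_r$ is the Taylor polynomial of $\chi$ of order $r$ at $v(\bar h)$. This is a polynomial in $\Lambda h$ with bounded degree and coefficients.

Both $f$ and $P\circ\Lambda$ are bounded, so we need only treat $e$ below a small constant. Then $|\chi_r(v(h))-\chi(v(h))|\le Ke^s$, which proves (7) if $|v(h)|>1$.

Suppose $|v(h)|\le1$, and write $\vartheta=\vartheta(h)$. Since $G(\bar\theta)$ is part of $\Lambda h$, we have $|G(\bar\theta)|\le Ke$. Then (5) gives $|\vartheta-\bar\theta|\le K_1e$ for some $K_1\ge1$, and (8) gives $|G^\circ(\vartheta)|\le Ke^s$.

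The linear coefficients of $G^\circ$ are within $e$ of those of $\bar G^\circ$. Hence $\|I-\Gamma^{-1}DG^\circ\|\le Ke$ on the ball of radius $K_1e$ about $\vartheta$. While the iterates lie in this ball,

$$|\theta_{i+1}-\vartheta|\le Ke\,|\theta_i-\vartheta|+Ke^s.$$

Because $s>1$, they remain there when $e$ is small. Therefore $|\theta_r-\vartheta|\le K(e^{r+1}+e^s)\le Ke^s$. By (8), $|W^\circ(\theta_r)-W(\vartheta)|\le Ke^s$, and (7) follows. ∎

**Lemma 4.2.** *For each admissible trial there is an unbiased estimator of $f(h^*)$ with absolute value at most $(2J)^b$. For each $\gamma<s/2$, the $\gamma$-th moment of its cost is bounded by a polynomial in $J$.*

PROOF. Let $a_n$ be the expectation of $f_n$ at the average of $n$ independent copies of $h$. The law of large numbers holds in the supremum norm, so $a_n\to f(h^*)$.

Choose $c_0,\dots,c_R$ to solve the Vandermonde system $\sum_jc_j=1$ and $\sum_jc_j2^{-ij}=0$ for $1\le i\le R$. Put $a_n'=\sum_jc_ja_{2^jn}$. Then $a'_n\to f(h^*)$, and

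$$a'_{2n}-a'_n=\sum_{j=0}^{R+1}d_j\,a_{2^jn},\qquad\sum_{j=0}^{R+1}d_j2^{-ij}=0\quad(0\le i\le R),\tag{9}$$

where $d_j=c_{j-1}-c_j$ and $c_{-1}=c_{R+1}=0$. We construct an unbiased estimator of $a'_{2n}-a'_n$ that is surely $O(n^{-s/2})$.

Draw a batch of $2^{R+1}n$ copies $h_t$. Let $\bar h$ be their average, and take $\Lambda$ and $P$ from lemma 4.1. For $k=2^jn$ with $0\le j\le R+1$, split the indices into $k$ consecutive groups of equal size. A *selection* $S$ contains one index from each group, and $h_S$ is the average of the selected functions. If $S$ is uniform, then $\mathbf Ef_k(h_S)=a_k$.

For uniform $S$, the expectation $\mathbf EP(\Lambda h_S)$ is a polynomial in $1/k$ of degree at most $R$. To see this, condition on $\bar h$. This fixes $\Lambda$ and $P$ and leaves the batch exchangeable. Expand a monomial of degree $i$ in $k^{-1}\sum_{t\in S}\Lambda h_t$, and sort the terms by which indices coincide. A pattern with $l$ distinct indices contributes $k^{-i}k(k-1)\cdots(k-l+1)$ times a number that does not depend on $k$, as required. It follows from (9) that

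$$a'_{2n}-a'_n=\sum_jd_j\,\mathbf E\big[f_{2^jn}(h_{S_j})-P(\Lambda h_{S_j})\big],\tag{10}$$

where $S_j$ is a uniform selection of size $2^jn$.

Now condition on the whole batch. Let $\xi_t$ be the difference between $\Lambda h_t$ and its group mean, divided by $2K_0$. Then $|\xi_t|\le1$, and

$$\xi(S):=k^{-1/2}\sum_{t\in S}\xi_t=\frac{\sqrt k}{2K_0}\,(\Lambda h_S-\Lambda\bar h).$$

For each of the $2D$ signed coordinate vectors $\mathbf e$, tilt the uniform law of $S$ by $\exp(\mathbf e\cdot\xi(S))$. The tilted law is a product over groups, so it can be sampled and normalized in $O(n)$ operations. By Hoeffding's lemma, its normalizing constant is at most $\exp(1/2)$.

Draw $S$ from the equal mixture of these $2D$ laws. The likelihood ratio $\omega(S)$ of the uniform law to the mixture is computable in $O(n)$ operations, and

$$\omega(S)\le2D\exp\big(\tfrac12-|\xi(S)|\big).$$

By (7), for every batch and every selection,

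$$\omega(S)\,\big|f_k(h_S)-P(\Lambda h_S)\big|\le Kn^{-s/2}(1+|\xi(S)|)^s\exp(-|\xi(S)|)\le Kn^{-s/2}.$$

Using these weighted terms in (10) gives an unbiased estimator $\Xi_n$ of $a'_{2n}-a'_n$ with $|\Xi_n|\le Kn^{-s/2}$. Each $h_t$ is evaluated $O(\log n)$ times. By lemma 3.2, the cost of $\Xi_n$ has $\gamma$-th moment $O((n\log n)^\gamma)$.

Finally, choose $i\ge0$ with probability $p_i=(1-2^{-s/2})2^{-is/2}$. Return $\Xi_{2^in_0}/p_i$ plus the estimator of $a'_{n_0}$ obtained directly from its definition. This variable is bounded, and its mean telescopes to $f(h^*)$. The moment bound follows because $\sum_i2^{-is/2}((i+1)2^i)^\gamma<\infty$ for $\gamma<s/2$. ∎

PROOF OF PROPOSITION 3.1. Draw a trial with $\mathbf P\{J=j\}=2^{-j}$, with $c$ uniform on $\Theta$, and with the entries of $A$ independent and uniform on $[-J,J]$. If it is inadmissible, return zero. Otherwise return the estimator of lemma 4.2 divided by $8(2J)^b$. This defines $\hat Z'$. The same procedure with $W\equiv1$ defines $\hat Z$. By (6), their means are $Z\mu$ and

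$$Z=\mathbf E\Big[\mathbb 1\{\text{admissible}\}\,\frac{\chi(v(h^*))}{8(2J)^b}\Big].$$

This number does not depend on $(x,u)$, because $v(h^*)$ involves only $\Phi$. The cost bounds hold because $J$ has moments of all orders.

Suppose $\theta^*$ is regular, and take $c=\theta^*$ and $A=D\Phi(\theta^*)^{-1}$. For large $J$, all the conditions on an admissible trial hold strictly, and $|v(h^*)|<1$. These facts persist on a neighborhood of $(c,A)$. Hence $Z>0$. ∎

## 5. Lower Bounds

The exponents in theorem 3.1 cannot be raised, even with one price and four states. The argument is a pointwise counterpart of the converse theorem of Holtz, Nazarov and Peres (2011).

**Theorem 5.1.** *Let either (i) $s>1$, $k=1$ and $\alpha=s$, or (ii) $s>0$, $k\ge3$ odd and $\alpha=s_0/k$. There is a family of economies satisfying assumptions 2.1–2.3, with common constants and differing only in $\nu$, that has the following property. Every algorithm that terminates almost surely and is exact throughout the family has $\mathbf EN^{\alpha/2}=\infty$ at one fixed member. The equilibrium of that member is regular in case (i), and has order at most $k$ in case (ii).*

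PROOF. Let $\Theta=[-1,1]$ and $\mathbb X=\mathbb U=C=E=\{-1,1\}^2$, with $F(x,u)=u$ and $m=1$. For $|z|\le1/2$, let $\nu_z$ have independent coordinates with means $z$ and $0$. Set

$$\hat q_\theta=q_\theta(x,u)=1+u_2\phi(\theta),\qquad g(\theta,x)=\theta^k-x_1.$$

Here $\phi(\theta)=\theta/2$ in case (ii) with $s>1$, and $\phi(\theta)=\theta_+^s/2$ otherwise. Then $\Phi(\theta)=\theta^k-z$, and all the assumptions hold. The second coordinate $O$ of an exact output has mean $y(z)=\phi(z^{1/k})$.

Let $n=\lfloor\alpha\rfloor+1$. In every case, the $n$-th finite difference of $y$ at the nodes $t,0,-t,\dots,-(n-1)t$ equals $t^\alpha/2$. We suppose that $\mathbf E_0N^{\alpha/2}<\infty$ and show that this difference is $o(t^\alpha)$ as $t\downarrow0$.

Let $S_i$ be the sum of the first coordinates of the first $i$ shocks, and put

$$A_i=4n+\sqrt i+\max_{j\le i}|S_j|.$$

Include the algorithm's own randomness in the initial $\sigma$-field, so that $N$ is a stopping time. For simple symmetric random walk and any $\alpha>0$, we have $\mathbf E_0\max_{j\le N}|S_j|^\alpha\le K\,\mathbf E_0N^{\alpha/2}$ (Burkholder and Gundy, 1970). Hence $\mathbf E_0A_N^\alpha<\infty$.

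The likelihood ratio of $i$ shocks is

$$L_i(z)=(1-z^2)^{i/2}\Big(\frac{1+z}{1-z}\Big)^{S_i/2}.$$

It is bounded by a constant for complex $|z|\le2n/A_i$. By Cauchy's estimate, $|L_i^{(n)}(z)|\le KA_i^n$ for $|z|\le n/A_i$.

Let $t<1/(4n)$ and $|z|\le nt$. At the first index for which $A_i>1/t$, we have $A_i\le2/t$, so $L_i(z)\le K$. Changing measure at that index gives

$$\mathbf P_z\{A_N>1/t\}\le K\,\mathbf P_0\{A_N>1/t\}=o(t^\alpha).$$

Thus $y(z)=\mathbf E_0[O\,L_N(z);\,tA_N\le1]+o(t^\alpha)$ at every node. The finite difference is therefore at most

$$K\,\mathbf E_0[(tA_N)^n;\,tA_N\le1]+o(t^\alpha).$$

Since $n>\alpha$, dominated convergence shows that this is $o(t^\alpha)$, a contradiction. ∎

The lower bound on $q_\theta$ in assumption 2.2 cannot simply be dropped. In the example above, take $k=1$, make the second coordinate uniform on $[-3,3]$, and let $q_\theta$ be a smooth bump density in that coordinate with support $[\theta-1,\theta+1]$. Since $L_N(z)>0$, any algorithm that terminates almost surely for all $z$ has mutually absolutely continuous output laws. The equilibrium distributions have different supports, so no such algorithm is exact.

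## 6. Applications

We consider Aiyagari's (1994) economy with IID lognormal labor endowments $\xi$ and assets in $[0,\bar a]$. This differs from the specification of Nishimura and Stachurski, whose discrete shocks give the stationary distribution atoms that move with prices. Notation in this section is local.

The price $\theta$ is the interest rate, and $R=1+\theta$. The discount factor is $\beta\in(0,1)$, and $0<\beta R<1$ on $\Theta$. The wage $w(\theta)>0$ and capital demand $k(\theta)$ are smooth on a neighborhood of $\Theta$. Utility satisfies $u'(c)=c^{-\sigma}$ with $\sigma>0$. The continuation value $v_\theta$ is the fixed point of the contraction

$$(\mathcal T_\theta v)(a)=\beta\,\mathbf E\max_{0\le b\le\bar a,\ b<z}\{u(z-b)+v(b)\},\qquad z=Ra+w\xi,$$

on $C[0,\bar a]$. Let $P_\theta$ be the optimal transition kernel for assets, and put $g(\theta,a)=a-k(\theta)$.

The savings policy has kinks that move with $\theta$. Its inverse, however, depends smoothly on $\theta$.

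**Proposition 6.1.** *Some fixed power of $P_\theta$ has a representation satisfying assumptions 2.1 and 2.2 for every $s>0$.*

PROOF. Put $z_v(b)=b+v'(b)^{-1/\sigma}$, and let $\mathcal O$ be the open set of $v\in C^2[0,\bar a]$ with $v'>0$ and $z_v'>0$. For $v\in\mathcal O$, the derivative of the maximand has the sign of $z-z_v(b)$. Optimal savings are therefore $0$ below $z_v(0)$, equal to $\bar a$ above $z_v(\bar a)$, and $z_v^{-1}(z)$ in between.

Let $f_\theta$ be the density of $w\xi$, extended by zero. It is smooth in both arguments, and all its derivatives decay faster than any power.

We first show that $v_\theta\in\mathcal O$. If $v\in\mathcal O$ is concave, with consumption function $c$, then $\mathcal T_\theta v$ is concave, and

$$(\mathcal T_\theta v)'(a)=\beta R\,\mathbf Eu'(c(Ra+w\xi)),\qquad u'(z)\le u'(c(z))\le u'(z)+v'(0).\tag{11}$$

Moreover, $\mathcal T_\theta v$ is smooth. Indeed, split its integrand with a smooth cutoff that equals one near zero and is supported below $z_v(0)$. In the first part, the maximum is $u(z)+v(0)$, and we can differentiate under the expectation because $\xi$ has all negative moments. In the second part, we differentiate the density $f_\theta(z-Ra)$.

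Iterate from $v(b)=b$. By (11) and $\beta R<1$, the derivatives of the iterates are uniformly bounded above and away from zero. One cutoff therefore serves for all of them, and they are bounded in $C^3$. They converge in $C^2$ to $v_\theta$, which is concave with $v_\theta'>0$. Hence $v_\theta\in\mathcal O$.

Next, $(\theta,v)\mapsto\mathcal T_\theta v$ is a smooth map into $C^2$ for $v\in\mathcal O$. To see this, split the expectation at $z_v(0)$ and $z_v(\bar a)$. The outer pieces are smooth functions of $\theta$, $a$ and the endpoint values of $v$ and $v'$. After the substitution $z=z_v(b)$, the middle piece is

$$\int_0^{\bar a}\big[u(v'(b)^{-1/\sigma})+v(b)\big]\,f_\theta(z_v(b)-Ra)\,z_v'(b)\,db,$$

whose integrand is smooth in $(\theta,a,b,v(b),v'(b),v''(b))$.

By the envelope theorem, the derivative of $\mathcal T_\theta$ at $v_\theta$ is $\beta P_\theta$. Differentiating $f_\theta$ shows that $P_\theta$ maps $C[0,\bar a]$ boundedly into $C^2$. Thus $(I-\beta P_\theta)^{-1}=I+\beta P_\theta(I-\beta P_\theta)^{-1}$ is bounded on $C^2$. By the implicit function theorem, $\theta\mapsto v_\theta$ is smooth into $C^2$. So $\theta\mapsto z_\theta:=z_{v_\theta}$ is smooth into $C^1$, and $z_\theta'\ge1$ by concavity.

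Let $\nu$ be the equal mixture of $\delta_0$, $\delta_{\bar a}$ and the uniform law on $(0,\bar a)$. The density of $P_\theta(a,\cdot)$ with respect to $\nu$ is

$$p_\theta(a,b)=\begin{cases}3\,\mathbf P\{Ra+w\xi\le z_\theta(0)\},&b=0,\\ 3\bar a\,f_\theta(z_\theta(b)-Ra)\,z_\theta'(b),&0<b<\bar a,\\ 3\,\mathbf P\{Ra+w\xi\ge z_\theta(\bar a)\},&b=\bar a.\end{cases}$$

Each of its derivatives in $\theta$ is uniformly bounded, and $p_\theta(0,b)$ is bounded away from zero.

Finally, $z_\theta(a)>Ra$ for all $a$. Otherwise, since consumption is increasing, (11) would give

$$v_\theta'(a)\le\beta R\,u'(c(z_\theta(a)))=\beta R\,v_\theta'(a),$$

which is impossible. By compactness there is a $\delta>0$ with $z_\theta((a-\delta)_+)\ge Ra+\delta$ for all $a$ and $\theta$. Whenever $w\xi\le\delta$, next period's assets are thus at most $(a-\delta)_+$. For $j=\lceil\bar a/\delta\rceil$, it follows that $P_\theta^j(a,\{0\})$ is bounded away from zero. So is the density of $Q_\theta=P_\theta^{j+1}$.

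Take $F(a,b)=b$, which satisfies assumption 2.1 with $C=E=[0,\bar a]$. Let $V=(V_1,\dots,V_j)$ have independent coordinates with law $\nu$, and set

$$\hat q_\theta(a,b,V)=p_\theta(a,V_1)\,p_\theta(V_1,V_2)\cdots p_\theta(V_j,b).$$

Then assumption 2.2 holds for every $s$. ∎

Consequently, if $\Theta$ contains exactly one clearing interest rate, theorem 3.1 yields exact draws from the general equilibrium distribution of assets. If that rate is regular, any prescribed moment of the running time can be made finite by choosing $s$ large enough.

As in Nishimura and Stachurski (2010), the solution of the household problem at given prices is an input. An evaluation of $p_\theta$ counts as one operation, and the constants in assumption 2.2 must be supplied.

## 7. Conclusion

Under assumptions 2.1–2.3, one can sample exactly from a stationary equilibrium without ever computing its prices exactly. A single algorithm adapts to the degeneracy of the equilibrium. Its moment exponents are optimal at regular equilibria and for degeneracies of odd order, among algorithms that access the shock distribution by sampling.

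The results are theoretical. The constants are large, and we report no numerical implementation. At degenerate equilibria, the sharp bound concerns draws rather than total operations. Reducing the constants, and allowing infinitely many prices or aggregate shocks, remain open.
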